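\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{One Stated Probability Can Be Enough:\\ Causal Inference on Actual Choices under Unrestricted Heterogeneity and Misreporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many stated choices does a causal analysis of actual choice require, and how accurate must they be? This paper shows that one question per respondent can suffice, with heterogeneity of any dimension and no independence assumption on reporting errors. The question elicits a choice probability under a lottery over scenarios. Each respondent may distort her true answer by an arbitrary rule, which can depend on her preferences and on her actual choice. The data reveal a number $\kappa$ that measures what the survey is worth: the moments of the individual stated demand function up to order $\kappa$ are identified jointly with actual choices, and in general nothing else is. Causal effects are identified in every population if and only if $\kappa=\infty$. This holds, for example, if nobody who is nearly certain answers on the wrong side of 50 percent. A least squares estimator attains the minimax rate, which no fixed number of additional questions can improve.
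\end{abstract}

\noindent\textbf{Keywords:} Stated preference; revealed preference; unobserved heterogeneity; nonclassical measurement error; survey design.

\medskip
\noindent\textbf{JEL codes:} C14, C21, C83, D84.

\section{Introduction}

Surveys increasingly ask people for the percent chance that they would migrate, retire or take a job in a hypothetical scenario \citep{manski1999,blass2010}. The answers can be poor forecasts of behaviour. \citet{meango2023} observes that they are useful nonetheless, because they reveal the respondent's type. If the type is what confounds the relation between choice attributes and actual choices, controlling for it recovers causal effects.

The difficulty is to recover the type from a short and inaccurate questionnaire. \citet{meango2023} assumes that heterogeneity has a finite dimension $d$ and that the true answers in $d$ scenarios can be inverted. With measurement error, his result uses at least $d+1$ questions, and errors that are additive on a known scale, independent of the type and independent across questions. The point identification result of \citet{mhmo2026} also rests on inverting a vector of reports. Other approaches replace invertibility by completeness, but still need several conditionally independent measurements \citep{hu2008,miao2018,newman2026}.

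These conditions sit uneasily with survey data. The dimension of preferences is unknown. Respondents round, and each has her own habit of rounding, which persists across questions \citep{manski2010}. Those who exaggerate may also be those who go on to act. When errors are persistent and related to the type, repeating a question does not remove them.

This paper shows that a change in the question can replace these conditions. The key idea is to leave the scenario uncertain and to \textit{randomise the probabilities of its branches}. Consider a potential migrant who is told: `There is a 30 percent chance that you will be offered a high wage abroad, and a 20 percent chance of a low wage. There is a 10 percent chance that you will have to move, and a 40 percent chance that moving will be impossible. You will know which before you decide. What is the chance that you move?' Her true answer is a weighted average of her choice probabilities in the four branches, whatever her utility function. The first two weights select a projection of her demand function. The last two shift her true answer by an amount that the analyst knows, and this separates preferences from misreporting.

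The behavioural assumption is that the lottery affects the report only through the true answer. The map from true answers to reports is otherwise free. It can be random, discontinuous, non-monotone, specific to the respondent, and related to her type and actual choice.

Section \ref{sec:id} characterises what such a survey identifies. The characterisation depends on one number, $\kappa\in\{0,1,\ldots,\infty\}$, which is itself identified. If $\kappa=\infty$, the data determine the joint distribution of actual choices and the \textit{entire} individual stated demand function, and therefore the causal parameters. If $\kappa<\infty$, they determine the moments up to order $\kappa$. In general they determine no other expectation, and the causal parameters are not identified.

Section \ref{sec:error} computes $\kappa$. A single answer has $\kappa=\infty$ if it is rounded to an unknown individual grid, if it carries an arbitrary additive error in log-odds, or if it carries a Gaussian error and is then rounded. A yes/no answer drawn at random with the true probability has $\kappa=1$.

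Section \ref{sec:est} turns to estimation. It constructs, from one answer, an unbiased estimate of every monomial in the respondent's type. Least squares with these estimates attains the minimax rate. The rate is logarithmic over H\"older classes, and the same estimator is root-$N$ consistent for polynomial specifications. Section \ref{sec:disc} discusses the assumptions and the closest earlier work. Section \ref{sec:concl} concludes. The Appendix proves the estimation results.

\section{Identification with Unrestricted Reporting Rules}\label{sec:id}

\subsection{Econometric Framework}

Agent $i$ makes the actual choice $D_i=D_i(X_i)\in\{0,1\}$. Here $D_i(x)$ is her potential choice under attributes $x$, and $X_i$ has a finite support $\mathcal X$ with at least two points. The analyst observes $V_i=(X_i,D_i)$. The unobserved heterogeneity $\eta_i$ may be of any dimension. The actual demand function is $m^r(x,\eta_i)=\E[D_i(x)\mid\eta_i]$, and the main object of interest is the average structural function
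\[
\mu^r(x)=\E[D_i(x)].
\]

At the time of elicitation, $i$ believes that she would choose option 1 in scenario $x$ with probability $m(x,\eta_i)$. This stated demand function need not equal $m^r$. The analyst fixes a list of $J\le\infty$ scenarios $x_1,x_2,\ldots$, which need not belong to $\mathcal X$. Define the \textit{type} of $i$ as
\[
\theta_i=(\theta_{ij})_j\in[0,1]^J,\qquad \theta_{ij}=m(x_j,\eta_i).
\]
If $m$ is continuous in $x$ and the list is dense, the type is the whole stated demand function.

A \textit{question} is a pair $(b,w)$, with $b\ge0$, $w_j\ge0$, $b+\sum_jw_j\le1$, and finitely many $w_j$ different from zero. It describes a lottery that is resolved before the decision. Scenario $x_j$ occurs with probability $w_j$, option 1 is imposed with probability $b$, and option 0 is imposed with the remaining probability. A conventional question is the special case $w_j=1$.

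Each respondent receives $T\ge1$ questions $(B_{it},W_{it})$, collected in $(B_i,W_i)$. The leading case is $T=1$. By the law of total probability, the true answers are
\begin{equation}\label{eq:true}
P_{it}=B_{it}+\sum_jW_{itj}\theta_{ij},\qquad\text{or in vector form}\qquad P_i=B_i+W_i\theta_i .
\end{equation}
The analyst observes $(V_i,B_i,W_i)$ and the reports $P_i^*\in[0,1]^T$.

\begin{assumption}[Reporting]\label{ass:report}
$P_i^*=g(P_i,\xi_i)$, where $g$ is an unknown measurable function and $\xi_i$ is an unobserved random element of a Polish space.
\end{assumption}

The variable $\xi_i$ contains both the respondent's reporting style and any transitory noise. Its dependence on $(\eta_i,X_i,D_i(\cdot))$ is unrestricted. When $T>1$, errors may be dependent across questions, and each report may depend on the true answers to the other questions.

\begin{assumption}[Design]\label{ass:design}
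(1) $(B_i,W_i)$ is independent of $(\eta_i,X_i,D_i(\cdot),\xi_i)$, and $B_i$ has a Lebesgue density given $W_i$.\\
(2) Every finite set of scenarios is contained in a finite set $S$ such that Lebesgue measure on the questionnaires that use only scenarios in $S$ is absolutely continuous with respect to the distribution of $(B_i,W_i)$.
\end{assumption}

With a finite list, it suffices to draw the weights uniformly from the simplex. With an infinite list, one first draws the number of scenarios to be shown. Part (1) also presumes that the weights drawn do not alter the actual choice.

A \textit{structure} consists of the functions $m$ and $g$ and a distribution of $(\eta_i,X_i,D_i(\cdot),\xi_i)$. A parameter is \textit{identified} if it has the same value in all structures that satisfy the assumptions in force and generate the observed distribution.

\subsection{Main Identification Result}

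Two examples with $T=J=1$ convey the intuition. Suppose that $i$ reports at most $1/2$ exactly when $P_i\le\xi_i$, for a personal threshold $\xi_i$. Then
\begin{equation}\label{eq:example}
\Pr(P_i^*\le1/2\mid B_i=b,W_i=w)=\Pr(\xi_i-w\theta_i\ge b).
\end{equation}
If all thresholds lie in $[\varepsilon,1-\varepsilon]$ and $w\le\varepsilon$, varying $b$ traces the distribution of $\xi_i-w\theta_i$. Its $n$th moment is a polynomial in $w$ with leading coefficient $(-1)^n\E[\theta_i^n]$, however $\xi_i$ depends on $\theta_i$. Every moment is identified. If instead $\xi_i$ is uniform on $[0,1]$ and independent of $\theta_i$, the probability in \eqref{eq:example} is $1-b-w\E[\theta_i]$, and it reveals only the mean.

The second example fails because the probability of the answer is a polynomial in the true answer. It turns out that polynomials are the only obstacle. Define the \textit{calibration kernel}
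\[
G(u,A)=\Pr\bigl(g(u,\xi_i)\in A\bigr),\qquad u\in[0,1]^T,\quad A\subset[0,1]^T\text{ Borel}.
\]
It is the distribution of reports when $b=u$ and $w=0$, so that everyone's true answer is $u$.

\begin{definition}\label{def:kappa}
A polynomial rule of degree at most $k$ is a family $R(u,\cdot)=\sum_{|\gamma|\le k}u^\gamma R_\gamma(\cdot)$, where the $R_\gamma$ are finite signed measures on $[0,1]^T$ and $R(u,\cdot)$ has total mass one for all $u$. It is dominated by $G$ if, for some $C<\infty$ and almost every $u$,
\begin{equation}\label{eq:dom}
|R(u,A)|\le C\,G(u,A)\qquad\text{for all Borel }A.
\end{equation}
The order of the survey, $\kappa$, is the smallest degree of a polynomial rule dominated by $G$. If there is none, $\kappa=\infty$.
\end{definition}

Degrees are total degrees throughout. The converse part of the result uses the following condition: for some $c>0$, almost surely,
\begin{equation}\label{eq:common}
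\Pr\bigl(g(u,\xi_i)\in\cdot\mid\theta_i,V_i\bigr)\ \ge\ c\,G(u,\cdot)\qquad\text{for all }u.
\end{equation}
It holds with $c=1$ when $\xi_i$ happens to be independent of $(\theta_i,V_i)$. It is therefore compatible with every $G$ and every distribution of $(\theta_i,V_i)$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:report} and \ref{ass:design} hold.
\begin{enumerate}
\item[(i)] $G$ is identified up to a null set of $u$, and so $\kappa$ is identified. For every $v$ and every polynomial $q$ of degree at most $\kappa$, $\E[q(\theta_i)I\{V_i=v\}]$ is identified. If $\kappa=\infty$, the joint distribution of $(\theta_i,X_i,D_i)$ is identified.
\item[(ii)] Suppose that $\kappa<\infty$, $J<\infty$ and \eqref{eq:common} holds. For bounded measurable $f$, $\E[f(\theta_i,V_i)]$ is identified if and only if, for every $v$, $f(\theta_i,v)$ equals a polynomial in $\theta_i$ of degree at most $\kappa$ almost surely on $\{V_i=v\}$.
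\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take two structures that generate the same observed distribution. Fix $v$ and scenarios $j_1,\ldots,j_n$, where $n\ge0$ and repetitions are allowed. In each structure, put
\[
M(u,A)=\E\bigl[\theta_{ij_1}\cdots\theta_{ij_n}\,I\{V_i=v,\ g(u,\xi_i)\in A\}\bigr],
\]
and let $\Delta(u,A)$ be the difference between the two versions of $M$.

\textit{Step 1: the derivatives of $\Delta$ of order $n$ vanish.} Take $S\supset\{j_1,\ldots,j_n\}$ as in Assumption \ref{ass:design}, a Borel set $A$, and a smooth function $\varphi$ with compact support in $(0,1)^T$. Let $w\ge0$ be a $T\times|S|$ matrix, small enough that $(b,w)$ is a questionnaire for every $b$ in the support of $\varphi$. Fubini's theorem and the substitution $u=b+w\theta_i$ give
\begin{align*}
H(w)&:=\int\varphi(b)\Pr\bigl(V_i=v,\ g(b+w\theta_i,\xi_i)\in A\bigr)\,db\\
&\phantom{:}=\E\Bigl[I\{V_i=v\}\int_{[0,1]^T}\varphi(u-w\theta_i)\,I\{g(u,\xi_i)\in A\}\,du\Bigr].
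\end{align*}
By Assumption \ref{ass:design}, the probability in the first line is $\Pr(V_i=v,P_i^*\in A\mid B_i=b,W_i=w)$ for almost every $(b,w)$. Hence the two versions of $H$ agree for almost every small $w\ge0$. The second line is a smooth function of $w$, since $\varphi$ is smooth and $\theta_i$ is bounded. Their derivatives at zero therefore agree. Differentiating with respect to $w_{t_1j_1},\ldots,w_{t_nj_n}$ yields
\begin{equation}\label{eq:weak}
\int\partial_{t_1}\cdots\partial_{t_n}\varphi(u)\;\Delta(u,A)\,du=0\qquad\text{for all }t_1,\ldots,t_n\in\{1,\ldots,T\}.
\end{equation}
Take $n=0$, sum over $v$, and let $A$ range over a countable algebra that generates the Borel sets. This shows that the two structures have the same $G(u,\cdot)$ for almost every $u$, and so the same $\kappa$.

\textit{Step 2: $\Delta$ is a polynomial.} Let $n\ge1$. By \eqref{eq:weak}, all distributional derivatives of order $n$ of $\Delta(\cdot,A)$ vanish on $(0,1)^T$. Thus $\Delta(\cdot,A)$ equals almost everywhere a polynomial of degree at most $n-1$. Let $(\psi_\gamma)$ be the basis of such polynomials that is dual to the monomials in $L^2([0,1]^T)$. The coefficients are $\Delta_\gamma(A)=\int\psi_\gamma(u)\Delta(u,A)\,du$, and these are finite signed measures in $A$. Using the countable algebra again,
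\begin{equation}\label{eq:poly}
\Delta(u,\cdot)=\sum_{|\gamma|\le n-1}u^\gamma\Delta_\gamma(\cdot)\qquad\text{for almost every }u.
\end{equation}
Both versions of $M$ lie between $0$ and $G$. Hence $|\Delta(u,A)|\le G(u,A)$ for almost every $u$ and all $A$.

\textit{Step 3: conclusion.} The total mass of $\Delta(u,\cdot)$ does not depend on $u$. It is the difference $\delta$ between the two values of $\E[\theta_{ij_1}\cdots\theta_{ij_n}I\{V_i=v\}]$. If $\delta\ne0$, the right side of \eqref{eq:poly} divided by $\delta$ is a polynomial rule dominated by $G$, so that $\kappa\le n-1$. Therefore $\delta=0$ whenever $n\le\kappa$. If $\kappa=\infty$, all moments agree. They determine the distribution, because polynomials are dense in the continuous functions on the compact space $[0,1]^J$.

(ii) Sufficiency is part (i). For necessity, let $F$ be the distribution of $(\theta_i,V_i)$ and write $K(u,\cdot\mid\theta,v)$ for the left side of \eqref{eq:common}. Let $R$ be a dominated polynomial rule of degree $\kappa$, with constant $C$. Take any bounded $h$ such that
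\begin{equation}\label{eq:orth}
\E\bigl[h(\theta_i,V_i)\,q(\theta_i)\,I\{V_i=v\}\bigr]=0\quad\text{for all $v$ and all $q$ of degree at most $\kappa$},
\end{equation}
and $\|h\|_\infty\le\min\{1/2,c/C\}$. Define
\begin{equation}\label{eq:perturb}
dF'=(1+h)\,dF,\qquad K'(u,\cdot\mid\theta,v)=\frac{K(u,\cdot\mid\theta,v)+h(\theta,v)R(u,\cdot)}{1+h(\theta,v)},
\end{equation}
with $K'=K$ on the null set of $u$ where \eqref{eq:dom} fails. Then $F'$ is a probability distribution. By \eqref{eq:dom} and \eqref{eq:common}, $K'$ is nonnegative, and it has mass one.

Every probability kernel into $[0,1]^T$ is the distribution of a measurable function of its arguments and an independent uniform variable $\zeta_i$ \citep[Lemma 3.22]{kallenberg2002}. So $(F',K')$ comes from a structure that satisfies Assumption \ref{ass:report}, with $\eta_i=\theta_i$ and $\xi_i=(\theta_i,V_i,\zeta_i)$. The exceptional null set is irrelevant, since $B_i$ has a density given $W_i$. For almost every questionnaire drawn by the design, the observed probability $\Pr(V_i=v,P_i^*\in A\mid b,w)$ changes by
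\[
\E\bigl[h(\theta_i,V_i)\,R(b+w\theta_i,A)\,I\{V_i=v\}\bigr].
\]
This is zero by \eqref{eq:orth}, because $R(b+w\theta,A)$ is a polynomial in $\theta$ of degree at most $\kappa$.

Finally, let $f_\perp$ be the residual from projecting $f$ on polynomials of degree at most $\kappa$ within each cell $\{V_i=v\}$. It is bounded and satisfies \eqref{eq:orth}. For small $\lambda>0$, the choice $h=\lambda f_\perp$ changes $\E[f]$ by $\lambda\E[f_\perp^2]$. This is positive unless $f_\perp=0$ almost surely.
\end{proof}

Causal inference needs a link between the type and the actual choice.

\begin{assumption}\label{ass:causal}
For each $x\in\mathcal X$: (1) $D_i(x)$ is independent of $X_i$ given $\eta_i$; (2) $m^r(x,\eta_i)$ is a function of $\theta_i$, written $m^r(x,\theta_i)$; (3) $e_x(\theta_i):=\Pr(X_i=x\mid\theta_i)>0$ almost surely.
\end{assumption}

Part (1) is the exogeneity condition of \citet{meango2023}. Part (2) says that agents with the same stated demand function have the same actual demand function. It follows from his invertibility condition when the list contains the scenarios that he inverts, but it imposes neither a dimension nor continuity. Part (3) is overlap.

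\begin{proposition}\label{prop:causal}
Suppose Assumptions \ref{ass:report}--\ref{ass:causal} hold.
\begin{enumerate}
\item[(i)] If $\kappa=\infty$, then $m^r(x,\cdot)$ (almost everywhere) and $\mu^r(x)$ are identified for all $x\in\mathcal X$. So is the mean squared bias $\E[(m^r(x_j,\theta_i)-\theta_{ij})^2\mid X_i=x_j]$, for $x_j\in\mathcal X$.
\item[(ii)] Suppose that $\kappa<\infty$, $J<\infty$ and \eqref{eq:common} holds. If $\theta_i$ has infinite support and each $f_v(\theta_i):=\Pr(V_i=v\mid\theta_i)$ is bounded away from zero, then $\mu^r(x)$ is not identified for any $x$.
\end{enumerate}
In particular, for a finite list, $\mu^r$ is identified in every population with calibration kernel $G$ if and only if $\kappa=\infty$.
\end{proposition}

\begin{proof}
(i) By Assumption \ref{ass:causal} and iterated expectations, $\E[D_i\mid X_i=x,\theta_i]=m^r(x,\theta_i)$. By overlap, this determines $m^r(x,\theta_i)$ almost surely. Each parameter is thus a function of the distribution of $(\theta_i,X_i,D_i)$, and Theorem \ref{thm:main} applies.

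(ii) Since the support is infinite, there is a bounded $h_0(\theta_i)$, not almost surely zero, that is orthogonal to all polynomials of degree at most $\kappa$. Fix $x'\ne x$. Put $a_{(x,1)}=\lambda$, $a_{(x,0)}=-\lambda$, $a_{(x',0)}=\lambda'$, and $a_v=0$ otherwise. For small $\lambda$ and $\lambda'$, the function $h(\theta,v)=a_vh_0(\theta)/f_v(\theta)$ can be used in \eqref{eq:perturb}.

Complete the resulting structure by drawing each unobserved $D_i(z)$, $z\neq X_i$, independently with success probability $\Pr_{F'}(D_i=1\mid X_i=z,\theta_i)$. Assumption \ref{ass:causal} then holds with $\eta_i=\theta_i$. The new average structural function at $x$ is
\[
\E\Bigl[\Bigl(m^r(x,\theta_i)+\lambda\frac{h_0(\theta_i)}{e_x(\theta_i)}\Bigr)\bigl(1+\lambda'h_0(\theta_i)\bigr)\Bigr].
\]
The coefficient of $\lambda\lambda'$ is $\E[h_0^2/e_x]>0$, so this expression is not constant.
\end{proof}

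Conventional questions cannot deliver Proposition \ref{prop:causal}.(i), even when they are answered without error. Let $\theta_i$ be uniform on $[0,1]^J$ with $J>T$, and take $h_0(\theta)=\prod_j(2\theta_j-1)$ in the last proof. The perturbation of $F$ changes $\mu^r(x)$, but preserves the joint distribution of $V_i$ and any $T$ coordinates of $\theta_i$. Thus a conventional survey can need as many questions as there are scenarios.

\section{The Order of a Survey under Common Forms of Measurement Error}\label{sec:error}

The order depends only on the population distribution of reports at known probabilities. The next proposition shows that behaviour near certainty often decides it.

\begin{proposition}\label{prop:order}
Let $T=1$.
\begin{enumerate}
\item[(i)] If $G(u,(1/2,1])=O(u^n)$ as $u\downarrow0$ for every $n$, and $G(u,(1/2,1])\to1$ as $u\uparrow1$, then $\kappa=\infty$.
\item[(ii)] If $G(u,\{0\})=0$ for $u\in(0,1)$, and $G(u,[a,1])\to0$ as $u\downarrow0$ for every $a>0$, then $\kappa=\infty$.
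\item[(iii)] Suppose that reports lie in $\{0,1\}$, and let $k_0,k_1\ge1$ be integers. If $G(u,\{1\})/u^{k_0}$ and $G(u,\{0\})/(1-u)^{k_1}$ are bounded above and away from zero on $(0,1)$, then $\kappa=k_0+k_1-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $R$ be a dominated polynomial rule.

(i) The polynomial $R(\cdot,(1/2,1])$ vanishes to every order at zero, so it is zero. Hence $1=R(u,[0,1/2])\le C\,G(u,[0,1/2])$ for almost every $u$. This fails near $u=1$.

(ii) Letting $u\downarrow0$ in \eqref{eq:dom} gives $R(0,[a,1])=0$ for all $a>0$, so $R(0,(0,1])=0$. The polynomial $R(\cdot,\{0\})$ is zero. Then $R(0,\cdot)$ has mass zero, a contradiction.

(iii) The polynomial $p=R(\cdot,\{1\})$ is divisible by $u^{k_0}$, and $1-p$ is divisible by $(1-u)^{k_1}$. So $p'$ is a nonzero multiple of $u^{k_0-1}(1-u)^{k_1-1}$, and $p$ has degree at least $k_0+k_1-1$. The Beta$(k_0,k_1)$ distribution function has this degree and defines a dominated rule.
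\end{proof}

Part (i) holds if, for some $\varepsilon>0$, nobody reports more than $1/2$ when the true answer is below $\varepsilon$, and everybody does when it is above $1-\varepsilon$. Nothing is required in between. It also holds if the respondent forms
\[
\operatorname{logit}\tilde P_i=a_i+\operatorname{logit}P_i+\sigma_i\epsilon_i,
\]
with $a_i$ and $\sigma_i$ bounded and $\epsilon_i$ standard normal, and then rounds $\tilde P_i$ to a personal grid containing $0$, $1/2$ and $1$. Indeed, $G(u,(1/2,1])$ is then at most $\exp(-c\log^2u)$ near zero, for some $c>0$, and it tends to one as $u\uparrow1$.

Part (ii) covers unrounded reports with $\operatorname{logit}P_i^*=\operatorname{logit}P_i+\epsilon_i$. This is the form of error in \citet{meango2023}, but $\epsilon_i$ can now be any real random variable. In both cases, all components of the error can depend on $(\theta_i,X_i,D_i)$.

Part (iii) shows that every positive integer is the order of some survey. A respondent who says `yes' with probability $P_i$ gives an answer of order one. Theorem \ref{thm:main} therefore has a simple reading: a survey of order $\kappa$ identifies the same moments as $\kappa$ such coin flips.

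Reports usually lie on a finite scale $\mathcal Y$, where more can be said. For $T=1$ and $y\in\mathcal Y$, let $\mathcal I_y$ be the set of polynomials $p$ such that $|p(u)|\le C\,G(u,\{y\})$ almost everywhere for some $C$. Polynomials are bounded on $[0,1]$, so $\mathcal I_y$ is an ideal. Let $q_y$ be a generator. For example, $q_y=0$ if the answer $y$ is never given on some interval of true answers.

\begin{proposition}\label{prop:finite}
Suppose Assumptions \ref{ass:report} and \ref{ass:design} hold, and each report lies in a finite set $\mathcal Y$.
\begin{enumerate}
\item[(i)] For $T=1$, $\kappa=\infty$ if and only if the $q_y$ have a common zero in $[0,1]$.
\item[(ii)] For $T=1$, let $\mathcal Y_0=\{y:q_y\ne0\}$. Any two distributions of $(\theta_i,V_i)$ compatible with the data are within total variation distance $\operatorname{ess\,inf}_uG(u,\mathcal Y_0)$.
\item[(iii)] Suppose that $P_{it}^*=g_t(P_{it},\xi_i)$, and that question $t$ alone has kernel $G_t$ and order $\kappa_t$. Then $\kappa\ge\sum_t\kappa_t$, with equality if $G$ is the product of the $G_t$.
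\end{enumerate}
\end{proposition}

\begin{proof}
(i) A dominated polynomial rule is a family $p_y\in\mathcal I_y$ with $\sum_yp_y=1$. By B\'ezout's identity, one exists if and only if the $q_y$ have no common complex zero. A nonzero $q_y$ has all its zeros in $[0,1]$, since a factor that does not vanish on $[0,1]$ could be cancelled without leaving $\mathcal I_y$.

(ii) For $y\notin\mathcal Y_0$, the polynomial $\Delta(\cdot,\{y\})$ in \eqref{eq:poly} belongs to $\mathcal I_y=\{0\}$. This holds for each of countably many moments. So, for almost every $u$, the two structures give the same distribution to $(\theta_i,V_i)$ on the event $\{g(u,\xi_i)=y\}$. The two distributions of $(\theta_i,V_i)$ therefore share a component of mass $1-G(u,\mathcal Y_0)$.

(iii) Let $q_{t,y}$ be the generators for $G_t$. Let $E_t$ be the span of those polynomials $u^kq_{t,y}(u)$ that have degree less than $\kappa_t$. By the definition of $\kappa_t$, $1\notin E_t$. Choose a linear functional $\ell_t$ on polynomials with $\ell_t(1)=1$ and $\ell_t(E_t)=0$.

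Suppose that $R$ is dominated by $G$ and has degree less than $\sum_t\kappa_t$. Let $y\in\mathcal Y^T$. Since $G(u,\{y\})\le G_t(u_t,\{y_t\})$, the polynomial $R(u,\{y\})$ is a multiple of each $q_{t,y_t}(u_t)$, and hence of their product. It is thus a linear combination of terms $\prod_tu_t^{k_t}q_{t,y_t}(u_t)$ of degree less than $\sum_t\kappa_t$. Each term has a factor in some $E_t$, so it is annihilated by $\ell_1\otimes\cdots\otimes\ell_T$. This contradicts $\sum_yR(u,\{y\})=1$. If $G$ is a product, the product of dominated rules for the $G_t$ is dominated by $G$, which gives the reverse inequality.
\end{proof}

Part (ii) deals with focal answers. Suppose that 3 percent of respondents always say `50', and that the others are within 20 points of the truth. Then $\kappa=0$, and point identification can fail. Yet the distribution of types and actual choices is determined to within $0.03$ in total variation. Part (iii) gives a dichotomy when $G$ is a product of identical kernels: either one question identifies $\mu^r$ in every population, or no finite number does.

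\section{Estimation}\label{sec:est}

\citet{meango2023} estimates types by clustering, following \citet{bonhomme2022}, which requires many answers per respondent. This section uses one. The list is finite, $(B_i,W_i)$ is uniform on the simplex, and the analyst has an i.i.d.\ sample of size $N$. Fix $x\in\mathcal X$, $\varepsilon\in(0,1/2)$, $c\in(0,1/4]$ and a nondegenerate cube $\mathcal C\subset[0,1]^J$.

\begin{assumption}\label{ass:est}
(1) $G(u,(1/2,1])\le\tau$ for $u\le\varepsilon$, and $G(u,[0,1/2])\le\tau$ for $u\ge1-\varepsilon$.\\
(2) $e_x(\theta_i)\ge c$, and the distribution of $\theta_i$ is at least $c$ times Lebesgue measure on $\mathcal C$.
\end{assumption}

The number $\tau\ge0$ bounds the share of nearly certain respondents who answer on the wrong side of $1/2$. If $\tau=0$, then $\kappa=\infty$. If $\tau>0$, point identification may fail, and the result below measures the loss.

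\paragraph{First step: Unbiased monomials.} Let $L_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, with $L_k(1)=1$, and let $\rho=\varepsilon/J$. Put $Z_{i0}=1$. For a multi-index $\alpha$ with $|\alpha|=k\ge1$, put
\begin{equation}\label{eq:Z}
Z_{i\alpha}=\frac{kB_i^{k-1}}{c_\alpha}\prod_{j=1}^JL_{\alpha_j}\Bigl(\frac{W_{ij}}{\rho}\Bigr)\;I\Bigl\{B_i\le1-\varepsilon,\ \max_jW_{ij}\le\rho,\ P_i^*\le\tfrac12\Bigr\},
\end{equation}
where $c_\alpha=(-1)^k(J+1)!\,k!\,\rho^{k+J}\prod_j\alpha_j!/(2\alpha_j+1)!$. Lemma \ref{lem:Z} in Appendix \ref{app:upper} shows that, when $\tau=0$,
\[
\E[Z_{i\alpha}\mid\theta_i,V_i,\xi_i]=\theta_i^\alpha .
\]
The same formula works for every respondent, whatever her reporting rule.

\paragraph{Second step: Least squares.} Choose a degree $n\ge0$. For $|\alpha|,|\beta|\le n$, let $\widehat\Gamma_{\alpha\beta}$, $\widehat\gamma_\alpha$ and $\widehat a_\alpha$ be the sample means of $I\{X_i=x\}Z_{i,\alpha+\beta}$, $I\{X_i=x\}D_iZ_{i\alpha}$ and $Z_{i\alpha}$. The estimator is
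\[
\widehat\mu_n=\widehat a^{\,\prime}\,\widehat\Gamma^{-1}\widehat\gamma,
\]
truncated to $[0,1]$, and set to $1/2$ if $\widehat\Gamma$ is singular. It mimics a regression of $D_i$ on a polynomial in $\theta_i$ among those with $X_i=x$, followed by an average of the fitted values over the population.

Let $\mathcal E_n$ be the uniform distance on $[0,1]^J$ between $m^r(x,\cdot)$ and the polynomials of degree at most $n$. For $s>0$ and $L\ge1$, let $\mathcal M$ be the set of structures that satisfy Assumptions \ref{ass:report}, \ref{ass:causal} and \ref{ass:est}, and in which $m^r(x,\cdot)$ has H\"older norm of order $s$ at most $L$.

\begin{theorem}\label{thm:rate}
Let $\delta_N=N^{-1/2}+\tau\le1/2$.
\begin{enumerate}
\item[(i)] There is $\Lambda>1$, depending only on $(J,\varepsilon,c,\mathcal C)$, such that under Assumptions \ref{ass:report}--\ref{ass:est}, for all $n$,
\begin{equation}\label{eq:oracle}
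\E|\widehat\mu_n-\mu^r(x)|\le c^{-1/2}\mathcal E_n+\Lambda^{n+1}\delta_N.
\end{equation}
With $n=\lfloor\log(1/\delta_N)/(2\log\Lambda)\rfloor$, the risk is at most $C_1\{\log(1/\delta_N)\}^{-s}$ on $\mathcal M$.
\item[(ii)] Consider any survey with $T$ questions per respondent, conventional or not, possibly chosen adaptively, where each answer follows a rule that satisfies Assumption \ref{ass:est}.(1). Every estimator has maximal risk at least $C_2\{\log(1/\delta_N)\}^{-s}$ on $\mathcal M$. This remains true if reporting errors have a known distribution and are independent across questions and of $(\theta_i,V_i)$.
\end{enumerate}
The constants $C_1,C_2>0$ do not depend on $N$ or $\tau$.
\end{theorem}

The proof is in the Appendix. The nonparametric rate is slow, but part (ii) shows that neither the single question nor the unknown, dependent errors are to blame. Its exponent does not depend on $J$.

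For smoother demand functions, \eqref{eq:oracle} gives faster rates. Let $\tau=0$. If $m^r(x,\theta)$ is a probit in a linear index of $\theta$, then $\mathcal E_n$ decays faster than any geometric sequence. Taking $n$ to be a small multiple of $\log N$ gives the rate $N^{-a}$, for any chosen $a<1/2$. If $m^r(x,\cdot)$ is a polynomial of degree at most $n$, then $\widehat\mu_n$ is root-$N$ consistent. When $0<\mu^r(x)<1$, it is also asymptotically normal, by the delta method applied to means of bounded variables.

\section{Discussion}\label{sec:disc}

The approach trades statistical assumptions about errors for one behavioural assumption. Assumption \ref{ass:report} allows any distortion of the overall probability, including compression towards 50 percent. It excludes a nonlinear weighting of each branch separately, and errors that depend on the weights other than through $P_i$. For this reason the model does not formally nest that of \citet{meango2023}, where the error distribution may vary with the scenario. The assumption is refutable. If $\mathcal Y_0$ is empty, the proof of Proposition \ref{prop:finite}.(ii) recovers the joint distribution of $(\theta_i,V_i,g(u,\xi_i))$ from questions with small $w$ alone. This predicts the distribution of answers at almost all other questions.

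Two practical limits deserve mention. The application must admit credible branches in which each option is imposed. Moreover, the variance of \eqref{eq:Z} grows quickly with $J$ and $|\alpha|$, so that short lists, low degrees and large samples are needed. Theorem \ref{thm:rate} settles the rate, but not the constants, which additional questions may well improve.

Lotteries serve only to make the true answer linear in the type. If utility is already linear in money and attributes, as in \citet{blass2010}, conventional questions have the same structure. Then $b$ is the rescaled monetary difference between the options, $w$ is the difference in attributes, and $\theta_i$ is a bounded vector of willingness-to-pay coefficients. The function $g$ absorbs the individual intercept and the distribution of resolvable uncertainty. The proof of Theorem \ref{thm:main}.(i) applies, with $|\Delta|\le CG$ in Step 2.

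The closest mathematical antecedents concern random coefficients. The first example in Section \ref{sec:id} is a random coefficients binary choice model \citep{ichimura1998,gautier2013}, with $B_i$ as a special regressor \citep{lewbel2000}. Identification in that example follows from known results on regressors with limited support \citep{beran1994,masten2018,gaillac2021}. \citet{fox2012} recover moments by differentiating at zero under a known link, and a similar device is used for the Radon transform \citep{strichartz1982}. Theorem \ref{thm:main} allows each individual her own unknown, non-monotone link. It shows that the only remaining ambiguity is a dominated polynomial, and so obtains an observable condition that is both necessary and sufficient. To my knowledge, this characterisation is new.

The design also has precedents. \citet{gul2006} and \citet{lu2016} use choices among lotteries and acts to recover distributions of utilities and beliefs. Known randomisation inside a question goes back to \citet{warner1965}. \citet{offerman2009} correct reported beliefs with separate questions about objective probabilities. Here, no individual's reporting rule needs to be estimated.

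Within the stated preference literature, \citet{meango2025} also seek short surveys. They study distributions of ex ante returns and willingness-to-pay with one or two accurate answers, and suggest repeated elicitation to handle errors. \citet{newman2026} shows that four conditionally i.i.d.\ measurements determine a latent distribution under completeness. The present results need neither completeness nor repeated measurements, and the errors may depend on the outcome. The converse in Theorem \ref{thm:main} is relative to this unrestricted model. An analyst who is prepared to restrict the errors may identify more than $\kappa$ moments.

\section{Conclusion}\label{sec:concl}

Stated choices can control for unobserved heterogeneity even when no respondent's type can be recovered. It is enough to learn the joint distribution of types and actual choices. One question about a randomised lottery delivers this distribution in every population, whatever the dimension of the type, exactly when the calibration kernel dominates no polynomial rule. The condition concerns only how people report probabilities that the analyst knows, so a pilot survey can shed light on it before any actual choice is observed.

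\section*{Appendix}
\appendix

\section{Proof of the Upper Bound}\label{app:upper}

Below, $\Lambda$ depends only on $(J,\varepsilon,c,\mathcal C)$ and may increase from line to line.

\begin{lemma}\label{lem:Z}
Suppose Assumptions \ref{ass:report}, \ref{ass:design} and \ref{ass:est}.(1) hold, and let $|\alpha|=k\ge1$. Then $|Z_{i\alpha}|\le\Lambda^k$ and
\[
\E\bigl|\E[Z_{i\alpha}\mid\theta_i,V_i,\xi_i]-\theta_i^\alpha\bigr|\le\Lambda^k\tau .
\]
\end{lemma}

\begin{proof}
Recall that $|L_l|\le1$ on $[0,1]$, that $L_l$ is orthogonal to polynomials of lower degree, and that $\int_0^1z^lL_l(z)\,dz=(l!)^2/(2l+1)!$. The last quantity is at least $12^{-l}$. Since $k!\ge\prod_j\alpha_j!$, it follows that $|c_\alpha|\ge12^{-k}\rho^{k+J}$. This gives the bound on $Z_{i\alpha}$.

Condition on $(\theta_i,V_i,\xi_i)$ and put $\chi(u)=I\{g(u,\xi_i)\le1/2\}$. The design has density $(J+1)!$ on the simplex, which contains the box $[0,1-\varepsilon]\times[0,\rho]^J$. Hence
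\begin{equation}\label{eq:condZ}
\E[Z_{i\alpha}\mid\theta_i,V_i,\xi_i]=\frac{(J+1)!}{c_\alpha}\int_{[0,\rho]^J}\prod_jL_{\alpha_j}(w_j/\rho)\int_0^{1-\varepsilon}kb^{k-1}\chi(b+w\theta_i)\,db\,dw .
\end{equation}
Let $\chi^\circ$ equal $1$ on $[0,\varepsilon]$, $0$ on $[1-\varepsilon,1]$, and $\chi$ in between. Replacing $\chi$ by $\chi^\circ$ changes \eqref{eq:condZ} by at most $\Lambda^k\int_0^1|\chi-\chi^\circ|$. By Assumption \ref{ass:est}.(1), the last integral has expectation at most $2\varepsilon\tau$.

On the box, $z=w\theta_i$ lies in $[0,\varepsilon]$. The substitution $u=b+z$ gives
\[
\int_0^{1-\varepsilon}kb^{k-1}\chi^\circ(b+z)\,db=(\varepsilon-z)^k+\int_\varepsilon^{1-\varepsilon}k(u-z)^{k-1}\chi(u)\,du .
\]
This is $(-w\theta_i)^k$ plus a polynomial in $w$ of lower degree. Every monomial $w^\gamma$ with $|\gamma|\le k$ and $\gamma\ne\alpha$ has $\gamma_j<\alpha_j$ for some $j$, so it contributes zero to \eqref{eq:condZ}. The monomial $w^\alpha$ has coefficient $(-1)^k\theta_i^\alpha\,k!/\prod_j\alpha_j!$. Its integral against the Legendre product is $\rho^{k+J}\prod_j(\alpha_j!)^2/(2\alpha_j+1)!$. By the definition of $c_\alpha$, the right side of \eqref{eq:condZ} with $\chi^\circ$ in place of $\chi$ equals $\theta_i^\alpha$.
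\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}.(i)]
Let $\phi(\theta)$ be the vector of monomials of degree at most $n$. Its dimension is $d\le(n+1)^J\le2^{nJ}$. Put
\[
\Gamma=\E[e_x\phi\phi'],\qquad\gamma=\E[e_x\,m^r(x,\cdot)\,\phi],\qquad a=\E[\phi],
\]
with all functions evaluated at $\theta_i$. By Assumption \ref{ass:causal}, $\gamma=\E[I\{X_i=x\}D_i\phi(\theta_i)]$. Let $\Omega$ be the largest absolute difference between an entry of $(\widehat\Gamma,\widehat\gamma,\widehat a)$ and the same entry of $(\Gamma,\gamma,a)$. Lemma \ref{lem:Z} bounds the bias and the variance of each entry. Summing over entries gives $\E\Omega\le\Lambda^{n+1}\delta_N$.

By Assumption \ref{ass:est}.(2), $\beta'\Gamma\beta\ge c^2\int_{\mathcal C}(\beta'\phi)^2$ for every vector $\beta$. The orthonormal products of Legendre polynomials on $\mathcal C$ of degree at most $n$ form a basis of the span of $\phi$, and their monomial coefficients are at most $\Lambda^{n+1}$ in absolute value. Expanding $\beta'\phi$ in this basis gives $\|\beta\|^2\le\Lambda^{n+1}\int_{\mathcal C}(\beta'\phi)^2$. So the smallest eigenvalue $\sigma$ of $\Gamma$ is at least $\Lambda^{-n-1}$.

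The polynomial $p_n=\phi'\Gamma^{-1}\gamma$ minimises $\E[e_x(m^r(x,\cdot)-p)^2]$ over polynomials $p$ of degree at most $n$. Therefore
\[
|a'\Gamma^{-1}\gamma-\mu^r(x)|\le\E|p_n-m^r(x,\cdot)|\le c^{-1/2}\bigl(\E[e_x(p_n-m^r(x,\cdot))^2]\bigr)^{1/2}\le c^{-1/2}\mathcal E_n .
\]

Suppose that $d\,\Omega\le\sigma/2$. Then $\widehat\Gamma$ is invertible and $\|\widehat\Gamma^{-1}\|\le2/\sigma$. The entries of $a$ and $\gamma$ lie in $[0,1]$, and $\widehat\Gamma^{-1}-\Gamma^{-1}=\widehat\Gamma^{-1}(\Gamma-\widehat\Gamma)\Gamma^{-1}$. Hence $|\widehat a^{\,\prime}\widehat\Gamma^{-1}\widehat\gamma-a'\Gamma^{-1}\gamma|\le\Lambda^{n+1}\Omega$. Truncation can only reduce the distance to $\mu^r(x)$. If instead $d\,\Omega>\sigma/2$, then $|\widehat\mu_n-\mu^r(x)|\le1\le\Lambda^{n+1}\Omega$. Taking expectations proves \eqref{eq:oracle}.

By Jackson's theorem \citep[Chapter 5]{timan1963}, a function on $[0,1]^J$ with H\"older norm of order $s$ at most $L$ has $\mathcal E_n\le C(s,J)L(n+1)^{-s}$. For the stated $n$, the first term of \eqref{eq:oracle} is thus of order $\{\log(1/\delta_N)\}^{-s}$, and the second is at most $\Lambda\delta_N^{1/2}$.
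\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

The proof builds two populations with the same low-order moments, a method used by \citet{lepski1999} and, for binomial mixtures, by \citet{tian2017}. Constants do not depend on $N$ or $\tau$.

\textit{Step 1: the reporting rule.} Let $k$ be the smallest odd positive integer such that
\[
\omega:=\exp\{-2k(1/2-\varepsilon)^2\}\le\max\{\tau,1/(4NT)\}.
\]
The maximum is at least $\delta_N^2/(16T)$, so $k\le C\log(1/\delta_N)$. Under the \textit{majority rule}, a respondent with true answer $u$ draws $k$ fresh Bernoulli$(u)$ variables and reports the majority value. The probability of each report is a polynomial in $u$ of degree at most $k$. By Hoeffding's inequality, she answers on the wrong side with probability at most $\omega$ when $u\le\varepsilon$ or $u\ge1-\varepsilon$.

\textit{Step 2: a perturbation.} Let $\theta_{i1}=(1+\cos\vartheta)/2$, with $\vartheta$ uniform on $[0,\pi]$, and let the other coordinates be independent and uniform. The density of $\theta_i$ is at least $2/\pi>c$. Put $l=\lceil s\rceil$, $n=Tk+2l+1$, and
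\[
h(\theta)=\sin^{2l}(\vartheta)\cos(n\vartheta).
\]
This is a polynomial in $\theta_1$ with $|h|\le1$. A polynomial in $\theta_1$ of degree at most $Tk$, multiplied by $\sin^{2l}\vartheta$, is a cosine polynomial of degree less than $n$. Hence $h$ is orthogonal to all polynomials in $\theta$ of degree at most $Tk$. In particular, $\E h=0$. Since $2n>4l$, we also have $\E h^2=\frac12\E\sin^{4l}\vartheta$, a positive constant.

The operator $d/d\theta_1=-(2/\sin\vartheta)\,d/d\vartheta$ lowers the power of $\sin\vartheta$ in each term by at most two, and brings out at most one factor $n$. So $\|h^{(j)}\|_\infty\le Cn^j$ for $j\le l$. By the chain rule, the same holds for $4h/(2+h)$. By interpolation between integer orders, this function has H\"older norm of order $s$ at most $Cn^s$.

\textit{Step 3: two populations.} In both, $\eta_i=\theta_i$ and $e_x=1/2+h/4$, and the remaining probability is divided equally among the other values of $X_i$. Potential choices are independent of $X_i$ given $\theta_i$, with $m^r(x',\cdot)=1/2$ for $x'\ne x$. At $x$, the demand functions are
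\[
m_0^r=\frac12,\qquad m_1^r=\frac12+\lambda\frac{h}{e_x}=\frac12+\lambda\frac{4h}{2+h},\qquad\lambda=c_1n^{-s}.
\]
For a small constant $c_1$, both take values in $[0,1]$ and have H\"older norm at most $L$. Since $4h/(2+h)=2h-2h^2/(2+h)$ and $\E h=0$,
\begin{equation}\label{eq:gap}
|\mu_1^r(x)-\mu_0^r(x)|\ge\tfrac23\lambda\,\E h^2\ge c_2\{\log(1/\delta_N)\}^{-s}.
\end{equation}

\textit{Step 4: the data cannot separate them.} The probabilities $\Pr(V_i=v\mid\theta_i)$ differ between the populations by $0$ or $\pm\lambda h$. Condition on the analyst's random draws and on the data of earlier respondents. The questions put to $i$ are then functions of $V_i$ and her previous reports. Under the majority rule, the probability of any string of $T$ reports, given $\theta_i$ and $V_i=v$, is a polynomial in $\theta_i$ of degree at most $Tk$. By Step 2, the two populations generate the same distribution for the whole sample.

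If $\tau\ge1/(4NT)$, the majority rule satisfies Assumption \ref{ass:est}.(1), and both structures belong to $\mathcal M$. Otherwise, modify the rule so that the report is $0$ when $u\le\varepsilon$ and $1$ when $u\ge1-\varepsilon$. The assumption then holds. Each of the $NT$ reports changes with probability at most $\omega$, so the two sample distributions are within total variation distance $2NT\omega\le1/2$.

In either case, the two sample distributions share a component of mass at least $1/2$. For any estimator $\widehat\mu$, the triangle inequality gives
\[
\E_0|\widehat\mu-\mu_0^r(x)|+\E_1|\widehat\mu-\mu_1^r(x)|\ge\tfrac12|\mu_1^r(x)-\mu_0^r(x)|.
\]
Together with \eqref{eq:gap}, this proves Theorem \ref{thm:rate}.(ii). \qed

\end{document}
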